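# Estimation of nonlinear functionals when only finitely many moments are Poisson

Claude

*Autonomous unpublished manuscript*

**Abstract.** A point process on $[0,1]$ is observed whose first $q\ge2$ factorial moment measures are those of a Poisson process with intensity $nS$. Its law is otherwise arbitrary. The function $S$ is bounded and lies in a Hölder class, or in a Besov body with $p\ge2$ or $\beta>1/p$. We find the necessary and sufficient condition under which every functional of smoothness $s$ on $L_2$ has an asymptotically efficient estimate for truncated quadratic loss. On Hölder classes Khasminskii's condition $\gamma>1/(2\beta)$ remains sufficient with two moments. With two or three moments no smoothness of the functional allows $\beta\le1/2$, whereas four moments lower this barrier to the Poisson value $1/4$. No fixed number of moments reproduces the Poisson threshold on all the Besov bodies.

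## 1. Introduction

An efficient estimate of a nonlinear functional is usually obtained by linearizing the functional at a pilot estimate and estimating the linear term from independent data. For a single realization of a Poisson process, Khasminskii [10] produced the independent data by thinning. We write $n$ for his $1/\varepsilon$, and $\|\cdot\|$ for the norm of $L_2[0,1]$.

**Theorem 1.1** (see [10, Theorem 3.4]). *Let $X$ be a Poisson process with intensity $nS$, where $S$ is bounded and belongs to the Hölder class $\Sigma(\beta,L)$. Let the Fréchet derivative $\Phi'$ be bounded and Hölder of order $\gamma\le1$ in $L_2$. If $\gamma>1/(2\beta)$, there is an estimate $\Phi_n$ such that $\sqrt n(\Phi_n-\Phi(S))$ is asymptotically normal with mean zero and variance*
$$\sigma^2(S)=\int_0^1\Phi'(S,t)^2S(t)\,dt .$$

This variance is the local minimax bound [10, Theorem 2.1]. The theorem requires $\beta>1/2$, and the last remark of [10] anticipates that smoother functionals will allow rougher intensities.

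The variance of the natural estimate of a *linear* functional depends on only two moments of $X$. The independence of the thinned parts depends on the whole Poisson law. We determine how far Theorem 1.1 can be extended when both the smoothness of $\Phi$ and the number $q$ of Poisson moments are varied. For bounded Hölder classes and truncated quadratic loss, the answer is as follows. Here $s$ is the smoothness of $\Phi$, so that $s=1+\gamma$ in Theorem 1.1.

| Assumption on $X$ | All functionals of smoothness $s$ are efficiently estimable iff |
|---|---|
| $q=2$ or $3$ | $(s-1)\beta>1/2$ and $\beta>1/2$ |
| $q\ge4$, or $X$ is Poisson | $(s-1)\beta>1/2$ and $\beta>1/4$ |

On Besov bodies with $p<2$ and $\beta>1/p$ there is a further obstruction, which depends on $\lfloor q/2\rfloor$. Theorem 2.1 covers all these cases, including the boundaries.

For Gaussian white noise, smoothness thresholds were found by Ibragimov, Nemirovski and Khasminskii [8] and shown to be sharp by Nemirovski [13]. Koltchinskii and Zhilova [12] treated smoothness in operator norms. The barrier $1/4$ for quadratic functionals goes back to Bickel and Ritov [4]. Parts (a) and (b) of Theorem 3.1 are Poisson versions of these lower bounds, proved by the known methods.

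The closest results under moment assumptions are those of Koltchinskii and Li [11], Zhou, Li and Zhang [15], and Chang and Kuchibhotla [5]. They use independent observations or independent preliminary estimates, and neither is available here. Baddeley and Silverman [2] constructed a non-Poisson process with Poisson second-order structure. Averkamp and Houdré [1] studied the role of noise moments in estimating a function from a Besov class.

The new results are the lower bounds (c) and (d) of Theorem 3.1, in which the Poisson moments are matched exactly, and the estimates of Section 4, which reach every threshold without independence. These estimates borrow three devices:

- hyperbolic truncation of frequencies, used for polynomial terms in [9, 14];
- soft thresholding [7];
- Lipschitz approximation through Kirszbraun's theorem [3, Chapters 1, 2].

## 2. Statement of the problem and preliminaries

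**The model.** For an integer $q\ge2$, let $\mathcal P_q(n,S)$ be the set of laws of finite point processes $X=\sum_a\delta_{t_a}$ on $[0,1]$ such that, for all $k\le q$ and $f\ge0$,
$$E\sum_{a_1,\dots,a_k\ \text{distinct}}f(t_{a_1},\dots,t_{a_k})=n^k\int f(x_1,\dots,x_k)\prod_{i\le k}S(x_i)\,dx .$$
This set contains the Poisson law $\Pi_{n,S}$. We put $\mathcal P_\infty(n,S)=\{\Pi_{n,S}\}$. Throughout, $m=\lfloor q/2\rfloor$ and $\tau=n^{-1/2}$. Positive constants $c,C$ do not depend on $n$, on $S$, or on the law of $X$.

The error of the natural estimate of a linear functional is
$$W(f)=n^{-1}\int f\,dX-\int fS\,dt,\qquad EW(f)^2=\tau^2\int f^2S\,dt. \tag{1}$$

**The intensities.** Fix $\beta>0$ and an orthonormal wavelet basis $\{\psi_{ji}\}$ of $L_2[0,1]$ as in [6], with smoothness and number of vanishing moments exceeding $\beta+1$. Number the levels so that level $0$ consists of the scaling functions. Level $j$ has at most $C2^j$ elements, each bounded by $C2^{j/2}$.

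For $0<p\le\infty$, $L>0$ and $M>1$, let $\Sigma$ be the set of functions with
$$0\le S\le M,\qquad \big\|(\langle S,\psi_{ji}\rangle)_i\big\|_{\ell_p}\le L2^{-j(\beta+1/2-1/p)},\quad j\ge1 .$$
We always assume that **$p\ge2$ or $\beta>1/p$**, and put
$$\beta'=\beta-(1/p-1/2)_+ .$$
Thus $\beta'=\beta$ if $p\ge2$, and $\beta'>1/2$ if $p<2$.

Everything stated for $p=\infty$ also holds for the Hölder class $\Sigma(\beta,L)\cap\{S\le M\}$ of [10]. That class is contained in a body of the above form, and it contains the test intensities used in Section 3.

**The functionals.** Write $s=k+\gamma>1$, with $k$ an integer and $0<\gamma\le1$. The class $\mathcal C^s$ consists of the $k$ times Fréchet differentiable functionals on $L_2$ whose $k$th derivative is $\gamma$-Hölder in operator norm on every ball.

We call $\Phi$ *efficiently estimable* if there are estimates $\Phi_n$, possibly randomized, such that for every $K>0$
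$$\limsup_{n\to\infty}\ \sup_{S\in\Sigma}\ \sup_{\mathbb P\in\mathcal P_q(n,S)}\Big[E\min\{n(\Phi_n-\Phi(S))^2,K\}-\sigma^2(S)\Big]\le0 . \tag{2}$$

**Theorem 2.1.** *Let $2\le q\le\infty$ and $s>1$, and let $p\ge2$ or $\beta>1/p$. Every $\Phi\in\mathcal C^s$ is efficiently estimable if and only if*
$$\min\{s-1,\ m,\ 2\}\cdot\min\{\beta,\ m\beta'\}>\tfrac12 . \tag{3}$$
*Under* (3) *the estimates can be chosen so that, uniformly in $S\in\Sigma$ and $\mathbb P\in\mathcal P_q(n,S)$,*
$$\Phi_n-\Phi(S)=W(\Phi'(S))+o_{\mathbb P}(n^{-1/2}). \tag{4}$$

By (1), the expansion (4) implies (2). It also gives asymptotic normality whenever the linear statistic $\sqrt n\,W(\Phi'(S))$ is asymptotically normal.

**Corollary 2.2.** *For every finite $q\ge2$ there are a body $\Sigma$ and a functional with Hölder derivative that is efficiently estimable from a Poisson process, but not in the model $\mathcal P_q$.*

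*Proof.* Take $\beta=m$ and $1/p=m-1/4$, so that $\beta'=3/4$. Apply Theorem 2.1 with $s=1+2/(3m)$, once for the given $q$ and once for $q=\infty$. □

## 3. Lower bounds

Call $\Phi$ *$e$-hard* if there are $c>0$ and sets $\Sigma_n\subset\Sigma$ with $\sup_{\Sigma_n}\sigma^2(S)\to0$ such that, for all large $n$ and every estimate $\Phi_n$,
$$\sup_{S\in\Sigma_n}\ \sup_{\mathbb P\in\mathcal P_q(n,S)}\mathbb P\{|\Phi_n-\Phi(S)|\ge cn^{-e}\}\ge c .$$
If $e\le1/2$, this contradicts (2).

**Theorem 3.1.** *Under the assumptions of Section 2:*

(a) *For every $q$, some $\Phi\in\mathcal C^s$ is $\frac{s\beta}{2\beta+1}$-hard.*

(b) *For every $q$, the functional $\|S-1\|^2$ is $\frac{4\beta}{4\beta+1}$-hard.*

(c) *For $q\le3$, the functional $\|S-1\|^2$ is $\frac{2\beta}{2\beta+1}$-hard.*

(d) *For $q<\infty$ and $p<2$, some $\Phi\in\mathcal C^s$ is $\frac{sm\beta'}{2m\beta'+1}$-hard.*

The four exponents exceed $1/2$ exactly when $(s-1)\beta>1/2$, $\beta>1/4$, $\beta>1/2$ and $(s-1)m\beta'>1/2$, respectively. The conjunction of the applicable conditions is (3). Hence Theorem 3.1 proves the necessity part of Theorem 2.1.

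### 3.1. Test intensities and functionals

For large $j$, level $j$ contains an even number $D=D_j\asymp2^j$ of interior wavelets $\psi_1,\dots,\psi_D$ that are translates of one another and have integral zero. They can be chosen with supports in disjoint intervals of equal length $\asymp2^{-j}$, which we call cells.

Put $S_u=1+\sum_iu_i\psi_i$. For a small constant $c_0$ and large $j$, we have $S_u\in\Sigma$ in each of two cases:

- $\max_i|u_i|\le a_j:=c_02^{-j(\beta+1/2)}$;
- $p<2$, and $u$ has one nonzero coordinate, equal to $c_02^{-j\beta'}$.

In both cases $S_u\to1$ uniformly as $j\to\infty$.

We use the standard two-mixture bound. Suppose that two mixtures of admissible laws both dominate a measure of mass $c$, and that the values of $\Phi$ under the first exceed those under the second by at least $2\Delta$. Then every estimate errs by at least $\Delta$, with probability at least $c/2$, under one of the laws.

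**Lemma 3.2.** *Let $x_\nu\in L_2$ and $\epsilon_\nu=\pm1$, and let $0<\rho_\nu\to0$. Suppose that $\|x_\nu-x_\mu\|\ge\max(\rho_\nu,\rho_\mu)$ for $\nu\ne\mu$. Then some $\Phi\in\mathcal C^s$ equals $\epsilon_\nu\rho_\nu^s$ in a neighborhood of $x_\nu$, for every $\nu$.*

*Proof.* Let $\chi$ be smooth, equal to $1$ on $(-\infty,1/32]$ and to $0$ on $[1/16,\infty)$. The functionals
$$\phi_\nu(x)=\epsilon_\nu\rho_\nu^s\,\chi(\|x-x_\nu\|^2/\rho_\nu^2)$$
have disjoint supports, and $\|\phi_\nu^{(l)}\|\le C\rho_\nu^{s-l}$ for $l\le k+1$. So $\sum_\nu\phi_\nu$ converges uniformly with $k$ derivatives, and the $\phi_\nu^{(k)}$ are uniformly $\gamma$-Hölder. At any two points at most two terms contribute. □

### 3.2. Bounds for the Poisson law

*Proof of* (a). By the Varshamov–Gilbert bound there is $\Omega_j\subset\{\pm1\}^D$ with $\log|\Omega_j|\ge D/8$ and pairwise Hamming distances at least $D/4$. The points $S_{a_j\omega}$, $\omega\in\Omega_j$, taken over all large $j$, satisfy Lemma 3.2 with radii $\rho_j=a_j\sqrt D$. Here we use that different levels are orthogonal.

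Let $n_j=\lfloor a_j^{-2}/64\rfloor$. The Kullback divergence of $\Pi_{n_j,S_{a_j\omega}}$ from $\Pi_{n_j,1}$ is at most $n_j\rho_j^2\le D/64$. Under the uniform prior on $\Omega_j$, Fano's inequality shows that for large $j$ the posterior satisfies
$$E\sum_\omega\pi(\omega|X)^2\le E\max_\omega\pi(\omega|X)\le1/4 .$$
Averaging over independent random signs, we find $\epsilon_\omega=\pm1$ with $E\big(\sum_\omega\epsilon_\omega\pi(\omega|X)\big)^2\le1/4$. Every guess of $\epsilon_\omega$ is then wrong with probability at least $1/4$. By thinning, the same is true for $n\le n_j$.

Apply Lemma 3.2 with these signs. Then $\sigma^2=0$ at all the test points. Given $n$, take the least $j$ with $n_j\ge n$. The error is at least $\rho_j^s\asymp n^{-s\beta/(2\beta+1)}$ with probability at least $1/4$. □

*Proof of* (b). Take the least $j$ with $Dn^2a_j^4\le1$. The $\chi^2$-divergence from $\Pi_{n,1}$ of the uniform mixture of $\Pi_{n,S_{a_j\omega}}$, $\omega\in\{\pm1\}^D$, equals
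$$\cosh^D(na_j^2)-1\le e^{1/2}-1 .$$
So the total variation distance is less than $1/2$. The values of the functional differ by $Da_j^2\asymp n^{-4\beta/(4\beta+1)}$. □

### 3.3. Processes with Poisson moments

Mixing Poisson laws increases the variance. To keep the moments fixed we use signed mixtures, and we must then show that the result is a positive measure.

Consider one cell $I$ with its wavelet $\psi$, and put $\mu=n|I|$. For real $u$ with $\tau|u|\,\|\psi\|_\infty\le1/2$, let $\Pi_u$ be the Poisson law on $I$ with intensity $n(1+\tau u\psi)$. Its density with respect to $\Pi_0$ is
$$\Lambda_u=\prod_{a=1}^N(1+\tau u\psi(t_a)),$$
where $N$ is the number of points. Let $A=\{N\le2\mu\}$. For a finitely supported signed measure $\lambda$ of total mass zero, define
$$R_\lambda=\Pi_0+\mathbf 1_A\int\Pi_u\,\lambda(du).$$

Under every $\Pi_u$ the count $N$ is Poisson with mean $\mu$. Given $N$, the points are independent with density $(1+\tau u\psi)/|I|$. Therefore $R_\lambda$ has total mass one, and its $k$th factorial moment density is
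$$n^k+\frac{E[N(N-1)\cdots(N-k+1)\mathbf 1_A]}{|I|^k}\int\prod_{a\le k}(1+\tau u\psi(x_a))\,\lambda(du). \tag{5}$$
The integrand is a polynomial in $u$ of degree at most $k$.

Let
$$\nabla_l=\sum_{u=-l}^l(-1)^{l-u}\binom{2l}{l+u}\delta_u$$
be the central difference of order $2l$. It annihilates polynomials of degree at most $2l-1$, and its two extreme weights equal $+1$.

**Lemma 3.3.** *There is $\eta\in(0,1)$, depending only on $m$ and the basis, with the following property for all large $\mu$. If $\lambda_1$ is a signed measure on $\{-m,\dots,m\}$ of total variation at most $\eta$, then*
$$\int\Lambda_u\,(\eta\nabla_{m+1}+\lambda_1)(du)\ge-\tfrac12\quad\text{on }A .$$

*Proof.* We have $\tau^2\|\psi\|_\infty^2\le C/\mu$. Put $Z=\tau\sum_a\psi(t_a)$. On $A$, for $|u|\le m+1$,
$$|\log\Lambda_u-uZ|\le N\tau^2u^2\|\psi\|_\infty^2\le C .$$
Hence the integral is at least $\eta\,(ce^{(m+1)|Z|}-Ce^{m|Z|})$, with $c,C$ independent of $\eta$. The expression in parentheses is bounded below, so a small $\eta$ suffices. □

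*Proof of* (c). Here $m=1$. Take the largest $j$ with $a_j\ge\tau$. Then $D\asymp n^{1/(2\beta+1)}$ and $\mu\asymp n/D$. Put
$$\lambda_+=\tfrac\eta4\nabla_1,\qquad\lambda_-=-\tfrac\eta4\nabla_1+\eta\nabla_2 .$$
The measure $\pi=\delta_0+\lambda_+$ is a probability on $\{-1,0,1\}$, so $R_{\lambda_+}$ is a probability. By Lemma 3.3, so is $R_{\lambda_-}$. Let $\mathbb P_\pm$ be the law under which the cells are independent, each with law $R_{\lambda_\pm}$. Here and in the next proof, the process outside the cells is an independent Poisson process of intensity $n$.

We claim that
$$\mathbb P_0=\tfrac12(\mathbb P_++\mathbb P_-)\in\mathcal P_3(n,1).$$
Factorial moment densities multiply over independent cells. A cell containing just one of the arguments $x_1,\dots,x_k$ contributes the factor $n$, since $\lambda_\pm$ annihilate linear functions. If $k\le3$, at most one cell contains more than one argument. In that cell the two corrections in (5) cancel, because $\lambda_++\lambda_-=\eta\nabla_2$ annihilates cubic polynomials. This proves the claim.

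Now mix the Poisson laws $\Pi_{n,S_{\tau u}}$, taking the $u_i$ independent with law $\pi$. This mixture coincides with $\mathbb P_+$ on the event that no cell has more than $2\mu$ points. The complement of that event has probability at most $De^{-\mu/3}\to0$. Moreover, with prior probability tending to one,
$$\|S_{\tau u}-1\|^2=\tau^2\sum_iu_i^2\ge\frac{\eta D}{4n}\asymp n^{-2\beta/(2\beta+1)} .$$
Condition the prior on this inequality. The resulting mixture and $\mathbb P_0$ dominate a common measure of mass $1/2-o(1)$, and the two-mixture bound applies. □

*Proof of* (d). We construct a law under which a true spike of the intensity is accompanied, with probability bounded below, by a false spike of the same appearance.

Let $\rho_j=c_02^{-j\beta'}$. Apply Lemma 3.2 to the points $1+\rho_j\psi_i$, over all large $j$, with sign $+1$ for $i\le D/2$ and sign $-1$ for $i>D/2$. This defines $\Phi$, and $\sigma^2=0$ at these points.

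Put $v=\rho_j\sqrt n$. Let $\mathcal L_u$ be the Lagrange basis polynomials for the nodes $-m,\dots,m$, and set
$$\nu=\sum_{|u|\le m}\big(\mathcal L_u(v)+\mathcal L_u(-v)\big)\delta_u .$$
The measure $\delta_v+\delta_{-v}-\nu$ annihilates polynomials of degree at most $2m$. Being symmetric, it also annihilates $u^{2m+1}$. The total variation of $\nu$ is at most $C_1(1+v^{2m})$.

Given $n$, take the least $j$ with $C_1(1+v^{2m})\le\eta D$. Then
$$2^j\asymp n^{m/(2m\beta'+1)},\qquad\rho_j\asymp n^{-m\beta'/(2m\beta'+1)} .$$
Since $\beta'>1/2$, we have $\mu\to\infty$ and $\tau v\|\psi\|_\infty\to0$. Let
$$R=R_\lambda,\qquad\lambda=\eta\nabla_{m+1}+D^{-1}(\delta_v+\delta_{-v}-\nu).$$
By Lemma 3.3, $R$ is a probability and $R\ge D^{-1}\mathbf 1_A\Pi_v$. By (5), its factorial moment measures of orders up to $2m+1\ge q$ are those of $\Pi_0$.

Let $\mathbb P_i$ be the law with independent cells under which cell $i$ has law $\Pi_v$ and every other cell has law $R$. Then $\mathbb P_i\in\mathcal P_q(n,1+\rho_j\psi_i)$.

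Put $R^1=\Pi_v(\cdot\,|A)$. As $\Pi_v(A)\ge1/2$, there is a probability $R^0$ such that
$$\Pi_v\ge\tfrac12R^1,\qquad R=\Big(1-\frac1{2D}\Big)R^0+\frac1{2D}R^1 .$$
Let $\mathbb P_{ik}=\mathbb P_{ki}$ be the product law with $R^1$ in cells $i$ and $k$, and $R^0$ in the other cells. Expanding the product that defines $\mathbb P_i$ gives
$$\mathbb P_i\ge\frac1{4D}\Big(1-\frac1{2D}\Big)^{D-2}\sum_{k\ne i}\mathbb P_{ik}\ge\frac1{8D}\sum_{k\ne i}\mathbb P_{ik}.$$
Hence the average of $\mathbb P_i$ over $i\le D/2$ and the average over $i>D/2$ both dominate
$$\frac1{4D^2}\sum_{i\le D/2<k}\mathbb P_{ik},$$
a measure of mass $1/16$. The corresponding values of $\Phi$ are $\rho_j^s$ and $-\rho_j^s$. The two-mixture bound finishes the proof. □

## 4. Asymptotically efficient estimates

We now prove (4) under (3). It suffices to treat finite $q$: if (3) holds for $q=\infty$, it holds for some finite $q$. Multiplying $\Phi$ by a smooth cutoff function of $\|x\|^2$, we may assume that its derivatives are bounded and Hölder on all of $L_2$.

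We may also replace $s$ by $\min(s,2)$ if $m=1$, and by $\min(s,3)$ otherwise. The three subsections below then cover all cases.

Let $Q_j$ be the projection on level $j$, and let $P_j=Q_0+\dots+Q_j$. Write $Y=X/n$, and define $Q_jY$ through the empirical coefficients $n^{-1}\int\psi_{ji}\,dX$. Thus $Q_jY=Q_jS+Q_jW$. Put
$$z_j=2^{-j\beta'},\qquad t_j=\tau2^{j/2},\qquad b=\log^2n .$$
By (1), $E\|P_jW\|^2\le Ct_j^2$.

The class $\Sigma$ lies in a compact set $\mathcal K=\{x:\|Q_jx\|\le Cz_j\text{ for all }j\}$, which is stable under shrinking of coefficients. By compactness,
$$\omega_J:=\sup_{x\in\mathcal K}\|(I-P_J)\Phi'(x)\|\to0\qquad(J\to\infty).$$

The symbol $\tilde O(V)$ denotes a quantity bounded by $CV\log^Cn$. *Negligible* means uniformly $o_{\mathbb P}(\tau)$. By (1), $W(f_n)$ is negligible whenever the $f_n$ are nonrandom and $\|f_n\|\to0$ uniformly in $S$.

### 4.1. Two moments

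Assume that $s=1+\gamma\le2$ and $\gamma\beta'>1/2$. This covers the case $m=1$, and the case $p\ge2$, $s\le2$.

Let $J$ be the largest integer with $t_J\le z_J$, and put
$$r=z_J\asymp n^{-\beta'/(2\beta'+1)},\qquad J^*=\lfloor sJ\rfloor,\qquad k_j=\Big\lfloor\frac{sJ-j}{s-1}\Big\rfloor\quad(J<j\le J^*).$$
For these $j$ we have $0\le k_j<J$ and $z_j\le t_j$, and
$$z_{k_j}^{s-1}z_j\asymp t_{k_j}^{s-1}t_j\asymp z_{J^*}\asymp r^s=O(\tau n^{-c}). \tag{6}$$
The last relation is the condition $(s-1)\beta'>1/2$. Define
$$\Phi_n=\Phi(P_JY)+\sum_{J<j\le J^*}\langle\Phi'(P_{k_j}Y),Q_jY\rangle . \tag{7}$$
The finer the level being corrected, the coarser the pilot used for it. This keeps the product of the two noises small, whatever their dependence.

First telescope $\Phi(S)$ over the levels. The mean value theorem and (6) give
$$\Phi(S)=\Phi(P_JS)+\sum_{J<j\le J^*}\langle\Phi'(P_{k_j}S),Q_jS\rangle+\tilde O(r^s).$$
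By Chebyshev's inequality, the event that $\|P_jW\|\le bt_j$ for all $j\le J^*$ has probability tending to one uniformly. On this event,
$$\Phi(P_JY)=\Phi(P_JS)+W(P_J\Phi'(P_JS))+\tilde O(r^s),$$
$$\langle\Phi'(P_{k_j}Y)-\Phi'(P_{k_j}S),Q_jY\rangle=\tilde O(t_{k_j}^\gamma t_j)=\tilde O(r^s).$$
Therefore
$$\Phi_n-\Phi(S)=W(P_J\Phi'(P_JS))+W\Big(\sum_jQ_j\Phi'(P_{k_j}S)\Big)+\tilde O(r^s).$$

We have $\|P_J\Phi'(P_JS)-\Phi'(S)\|\le\omega_J+Cz_J^\gamma\to0$. In the second term, compare $\Phi'(P_{k_j}S)$ with $\Phi'(S)$, and group the indices $j$ by the value of $k_j$. This gives
$$\Big\|\sum_jQ_j\Phi'(P_{k_j}S)\Big\|\le\omega_J+\sum_{k\ge0}\min(Cz_k^\gamma,2\omega_J)\to0 . \tag{8}$$
Hence (4) holds. □

### 4.2. Four moments and smoother functionals

Assume that $p\ge2$, $q\ge4$, $s=2+\alpha$ with $0<\alpha\le1$, and $(1+\alpha)\beta>1/2$. In particular $\beta>1/4$. Define $J,r,J^*,k_j$ as above with this $s$, so that (6) holds.

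**Step 1. Splitting.** Assign the points of $X$ to $X_1$ or $X_2$ by fair coins. Put $Y_a=2X_a/n=S+W_a$, so that $W=(W_1+W_2)/2$.

The two parts need not be independent. However, their joint moments up to order four are determined by the first four factorial moment measures of $X$. They therefore equal those of two independent Poisson processes. It follows that, for a nonrandom operator $A$ acting on finitely many levels,
$$EW_a(f)^2\le C\tau^2\|f\|^2,\qquad E\langle AW_1,W_2\rangle^2\le C\tau^4\|A\|_{HS}^2 . \tag{9}$$

**Step 2. The estimate.** For $J<j\le J^*$ and $k_j<i\le\min(j,J^*-j)$, put
$$l=l_{ij}=\Big\lfloor\frac{sJ-i-j}{\alpha}\Big\rfloor,\qquad h=t_l/t_i .$$
Then $0\le l\le k_j<i$, so $h<1$, and
$$z_l^\alpha z_iz_j\asymp t_l^\alpha t_it_j\asymp r^s. \tag{10}$$
Let $c_{ij}=1$ for $i<j$, and $c_{jj}=1/2$. With $i$ in the stated range, define
$$G_{ij}(x)=\frac{\Phi'(P_lx+hQ_ix)-\Phi'(P_lx)}h,\qquad G_j(x)=\Phi'(P_{k_j}x)+\sum_ic_{ij}G_{ij}(x).$$
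The step $h$ makes the noise in $hQ_iY_1$ comparable to that in $P_lY_1$. The estimate is
$$\Phi_n=\Phi(P_JY_1)+\tfrac12\langle\Phi'(P_JY_1),P_J(Y_2-Y_1)\rangle+\sum_{J<j\le J^*}\langle G_j(Y_1),Q_jY_2\rangle . \tag{11}$$

**Step 3. The approximation error.** By Taylor's formula,
$$\Phi(P_jS)-\Phi(P_{j-1}S)=\Big\langle\Phi'(P_{k_j}S)+\sum_{k_j<i\le j}c_{ij}\Phi''(S)Q_iS,\ Q_jS\Big\rangle+O(z_{k_j}^{1+\alpha}z_j).$$
Each term with $i+j>J^*$ is $O(r^s)$. For the other terms, $G_{ij}(S)=\Phi''(S)Q_iS+O(z_l^\alpha z_i)$. Hence (6) and (10) give
$$\Phi(S)=\Phi(P_JS)+\sum_j\langle G_j(S),Q_jS\rangle+\tilde O(r^s). \tag{12}$$

**Step 4. The random error.** Work on the event that $\|P_jW_a\|\le bt_j$ for $j\le J^*$ and $a=1,2$. Its probability tends to one uniformly.

In the first two terms of (11), the parts quadratic in $W_1$ cancel. These two terms sum to
$$\Phi(P_JS)+W(P_J\Phi'(P_JS))+\tfrac12\langle\Phi''(P_JS)P_JW_1,P_JW_2\rangle+\tilde O(r^s).$$
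By (9), the bilinear term has root mean square $O(\tau r)$. As before, $P_J\Phi'(P_JS)\to\Phi'(S)$ uniformly.

Let $A_j=G_j'(S)$. Since $\|P_lW_1+hQ_iW_1\|\le2bt_l$ and $t_l^{1+\alpha}/h=t_l^\alpha t_i$, Taylor's formula gives
$$\|G_j(Y_1)-G_j(S)-A_jW_1\|=\tilde O\Big(t_{k_j}^{1+\alpha}+\sum_it_l^\alpha t_i\Big).$$
Also $\|Q_jY_2\|=\tilde O(t_j)$. By (6) and (10),
$$\begin{aligned}\langle G_j(Y_1),Q_jY_2\rangle={}&\langle G_j(S),Q_jS\rangle+\langle A_jW_1,Q_jW_2\rangle\\&+\langle A_jW_1,Q_jS\rangle+W_2(Q_jG_j(S))+\tilde O(r^s).\end{aligned}$$
In view of (12), it remains to show that the three random terms have negligible sums over $j$. We use
$$G_{ij}'(S)=h^{-1}\big[\Phi''(P_lS+hQ_iS)-\Phi''(P_lS)\big]P_l+\Phi''(P_lS+hQ_iS)Q_i .$$

*The first term.* The Hilbert–Schmidt norm of $G_{ij}'(S)$ is at most $C(2^{l/2}/h+2^{i/2})\le C2^{i/2}$, and $i\le J^*/2\le3J/2$. The derivative $\Phi''(P_{k_j}S)P_{k_j}$ has Hilbert–Schmidt norm at most $C2^{J/2}$. Thus
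$$\|A_j\|_{HS}\le C2^{3J/4}=O(n^{1/2-c}),$$
because $\beta>1/4$. By (9), the term has root mean square $O(\tau n^{-c})$.

*The second term.* The operator norm of $G'_{ij}(S)$ is at most $C(1+h^{\alpha-1}z_i^\alpha)$. Since $h^{-1}\le2^{i/2}$ and $i\le j$,
$$\|A_j\|\,z_j=\tilde O\big(2^{-j\beta}+2^{j[(1-\alpha)/2-(1+\alpha)\beta]}\big)=O(n^{-c}).$$
So this term also has root mean square $O(\tau n^{-c})$. There are only $O(\log n)$ values of $j$, so the first two sums are negligible.

*The third term.* We show that $\|\sum_jQ_jG_j(S)\|\to0$ uniformly. The contribution of $\Phi'(P_{k_j}S)$ is handled by (8) with $\gamma=1$. The vector $G_{ij}(S)$ depends on its indices only through the pair $(i,l)$. Grouping by this pair bounds the remaining contribution by
$$\sum_{0\le l<i}\min\big(Cz_i,\ 2\cdot2^{(i-l)/2}\omega_J\big).$$
This tends to zero by dominated convergence, and (4) follows. □

### 4.3. Besov bodies with $p<2$

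Assume that $p<2$ and $m\ge2$. Put $\kappa=2\min(\beta,m\beta')>1$. By (3) we can choose $\gamma<1$ with $\gamma\le s-1$ and $\gamma\kappa>1$. Let $u_*$ be the largest power of $2$ with $\tau u_*\le u_*^{-\kappa}$, and put $r=u_*^{-\kappa}$. Then
$$r\asymp\tau u_*,\qquad r^{1+\gamma}=O(\tau n^{-c}).$$

Let $P$ be the projection on the levels with $2^j\le n$. We work in its range, with $\theta=PS$, $y=PY$ and $w=y-\theta$. Since $\beta'>1/2$, the difference $\Phi(S)-\Phi(\theta)=O(n^{-\beta'})$ is negligible.

For $2\le k\le2m$, the $k$th cumulant of $w_{ji}$ has its Poisson value $n^{1-k}\int\psi_{ji}^kS=O(\tau^k)$. Hence $Ew_{ji}^{2m}\le C\tau^{2m}$. We may therefore work on the event that
$$\|(w_{ji})_i\|_{\ell_{2m}}\le b\tau2^{j/(2m)}\quad\text{for all levels }j, \tag{13}$$
whose probability tends to one uniformly.

**Step 1. Small index sets.** For $u\ge1$, call level $j$ *$u$-free* if $2^j\le u^2$. For the other levels put
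$$N_j(u)=(u^{2m}2^{-j})^{1/(m-1)} .$$
An index set $\Gamma$ is *$u$-small* if it has at most $N_j(u)$ elements in each level that is not $u$-free. Write $x_\Gamma$ for the restriction of $x$ to $\Gamma$. By (13) and Hölder's inequality,
$$\|w_\Gamma\|=\tilde O(\tau u)\quad\text{for all $u$-small }\Gamma. \tag{14}$$

For $2^j\ge u^2$ we have
$$2^{-j\beta'}\max(1,N_j(u))^{1/2-1/p}\le u^{-\kappa}. \tag{15}$$
Indeed, on $[u^2,u^{2m}]$ the left side is a power function of $2^j$, with end values $u^{-2\beta}$ and $u^{-2m\beta'}$. Beyond this interval it decreases.

Let $\Gamma(u)$ consist of the $u$-free levels and, in each other level, the indices of the $\lfloor N_j(u)\rfloor$ largest $|\theta_{ji}|$, or all the indices if there are fewer. Deleting the $k$ largest coordinates of a vector $x$ leaves an $\ell_2$-norm of at most $(k+1)^{1/2-1/p}\|x\|_{\ell_p}$. So (15) gives
$$\|\theta-\theta_{\Gamma(u)}\|=\tilde O(u^{-\kappa}). \tag{16}$$

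Let $T_{u,a}$ leave the $u$-free levels unchanged, and act on each other coordinate by
$$x\mapsto\operatorname{sign}(x)\big(|x|-aN_j(u)^{-1/2}\big)_+ .$$
This map is a contraction in every coordinate. If $\|x\|\le a$, then $T_{u,a}x$ has $u$-small support. Finally, $N_j(v)/N_j(u)\le(v/u)^2$ for $v\le u$, so for every $x$
$$\|(x-T_{u,a}x)_\Gamma\|=\tilde O(av/u)\quad\text{if $\Gamma$ is $v$-small and }v\le u. \tag{17}$$

**Step 2. The pilots.** For $1\le u\le u_*$ let $\Theta_u=T_{u,\,2bu^{-\kappa}}$. Half of its threshold at level $j$ is $bu^{-\kappa}N_j^{-1/2}$, where $N_j=N_j(u)$.

By (13), at most $(\tau u^{\kappa+1})^{2m}N_j\le N_j$ of the $|w_{ji}|$ exceed this value. By (15), at most $N_j$ of the $|\theta_{ji}|$ exceed it, once $b\ge L$. Hence $\Theta_uy$ and $\Theta_u\theta$ are supported in the union of two $u$-small sets. From (14), (16) and (17),
$$\|\Theta_uy-\Theta_u\theta\|=\tilde O(\tau u),\qquad\|\Theta_u\theta-\theta\|=\tilde O(u^{-\kappa}). \tag{18}$$

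Put $\hat\theta=\Theta_{u_*}y$, so that $\|\hat\theta-\theta\|=\tilde O(r)$. We claim that, for $v\ge u_*$ and $\|x\|\le a$,
$$\langle x-T_{v,a}x,\ \hat\theta-\theta\rangle=\tilde O(aru_*/v). \tag{19}$$
To see this, split $\hat\theta-\theta$ into pieces of three kinds.

- The piece $\hat\theta-\theta_{\Gamma(u_*)}$ has norm $\tilde O(r)$ and is supported in three $u_*$-small sets. Apply (17).
- For dyadic $u\in[u_*,v)$, the piece $\theta_{\Gamma(u)}-\theta_{\Gamma(\min(2u,v))}$ contributes $\tilde O(au^{1-\kappa}/v)$, by (16) and (17).
- The piece $\theta_{\Gamma(v)}-\theta$ contributes $\tilde O(av^{-\kappa})$, since $\|x-T_{v,a}x\|\le a$.

As $\kappa>1$ and $u_*^{1-\kappa}=ru_*$, the sum satisfies (19).

**Step 3. The estimate.** For $u=1,2,4,\dots$, restrict $\Phi'$ to a maximal $u^{-\kappa}$-separated subset of $L_2$. The restriction has Lipschitz constant at most $Cu^{\kappa(1-\gamma)}$. By Kirszbraun's theorem, a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. We obtain maps $F_u$, independent of $n$, with
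$$\operatorname{Lip}F_u\le Cu^{\kappa(1-\gamma)},\qquad\sup_x\|F_u(x)-\Phi'(x)\|\le Cu^{-\kappa\gamma}.$$

Put $g_1(x)=PF_1(\Theta_1x)$ and, for $u=2,4,\dots,u_*$,
$$g_u(x)=P\big[F_u(\Theta_ux)-F_{u/2}(\Theta_{u/2}x)\big].$$
By (18), there is a constant $C_0$ such that, for large $n$,
$$\|g_u(y)\|,\ \|g_u(\theta)\|\le a_u:=b^{C_0}u^{-\kappa\gamma},\qquad\|g_u(y)-g_u(\theta)\|=\tilde O(\tau u^{1+\kappa(1-\gamma)}). \tag{20}$$
Let $v_u=u_*(u_*/u)^{\kappa\gamma}$ and $B_u=T_{v_u,a_u}$. The estimate is
$$\Phi_n=\Phi(\hat\theta)+\sum_{u=1,2,4,\dots,u_*}\langle B_ug_u(y),\ y-\hat\theta\rangle .$$

**Step 4. The error.** The sum $\sum_ug_u(y)=PF_{u_*}(\hat\theta)$ is within $Cr^\gamma$ of $P\Phi'(\hat\theta)$. Expanding $\Phi(\theta)$ at $\hat\theta$, we get
$$\Phi_n-\Phi(\theta)=\sum_u\langle B_ug_u(y),w\rangle+\sum_u\langle g_u(y)-B_ug_u(y),\hat\theta-\theta\rangle+\tilde O(r^{1+\gamma}).$$
By (19), each term of the second sum is $\tilde O(a_uru_*/v_u)=\tilde O(r^{1+\gamma})$.

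In the first sum, both $B_ug_u(y)$ and $B_ug_u(\theta)$ have $v_u$-small support. By (14) and (20), replacing the former by the latter costs
$$\tilde O\big(\tau u^{1+\kappa(1-\gamma)}\cdot\tau v_u\big).$$
The expression in parentheses is a power function of $u$. It is of order $\tau r^{1-\gamma}$ at $u=1$ and of order $r^{1+\gamma}$ at $u=u_*$. Both are $O(\tau n^{-c})$. Thus, up to a negligible term,
$$\Phi_n-\Phi(S)=W(f_n),\qquad f_n=\sum_uB_ug_u(\theta),$$
and $f_n$ is nonrandom.

It remains to show that $f_n\to\Phi'(S)$ uniformly. The sum $\sum_ug_u(\theta)=PF_{u_*}(\Theta_{u_*}\theta)$ has this limit, by (18) and the compactness of $\Phi'(\mathcal K)$. With $2^J=u_*^2$, the map $B_u$ leaves the levels up to $J$ unchanged, so
$$\|B_ug_u(\theta)-g_u(\theta)\|\le\|(I-P_J)g_u(\theta)\| .$$
For fixed $u$ the right side tends to zero uniformly, since the pilots $\Theta_u\theta$ lie in $\mathcal K$ and the sets $F_u(\mathcal K)$ are compact.

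Also, $\Theta_u$ leaves the $u$-free levels unchanged, so $\|\Theta_u\theta-\theta\|\le Cu^{-2\beta'}\le C/u$. This gives $\|g_u(\theta)\|\le Cu^{-\gamma}$, with no logarithmic factor. Dominated convergence over dyadic $u$ proves (4), and completes the proof of Theorem 2.1. □

## 5. Concluding remarks

**1.** In Sections 4.1 and 4.3, condition (3) served only to make $r^{1+\gamma}$ negligible. If $1<s\le2$ and (3) fails, the same estimates with $\gamma=s-1$ have error $\tilde O(n^{-s\kappa/(2\kappa+2)})$ with probability tending to one, where $\kappa=2\min(\beta,m\beta')$. By Theorem 3.1(a) and (d), this exponent cannot be improved for the class $\mathcal C^s$.

**2.** In [10], independent replicates are reduced to a single process by adding them. Without the Poisson assumption this reduction can destroy efficiency. Let $p\ge2$ and $1/4<\beta\le1/2$, and observe two independent processes with a common law in $\mathcal P_2(n/2,S)$. They satisfy (9), which is all that Section 4.2 uses, so (11) estimates $\|S-1\|^2$ efficiently.

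No estimate based on their sum does so. To see this, give each replicate the law $\mathbb P_0$ from the proof of Theorem 3.1(c), with $n/2$ in place of $n$. With probability $1/4$ both follow $\mathbb P_+$. Their sum is then within $o(1)$, in total variation, of a mixture of Poisson laws $\Pi_{n,S}$ with $S\in\Sigma$ and $\|S-1\|^2\asymp D/n$. The two-mixture bound applies as before.

## References

1. R. Averkamp, C. Houdré, *Wavelet thresholding for nonnecessarily Gaussian noise: functionality.* — Ann. Statist. **33** (2005), 2164–2193.
2. A. Baddeley, B. Silverman, *A cautionary example on the use of second-order methods for analyzing point patterns.* — Biometrics **40** (1984), 1089–1093.
3. Y. Benyamini, J. Lindenstrauss, *Geometric Nonlinear Functional Analysis*, Vol. 1. Amer. Math. Soc., 2000.
4. P. Bickel, Y. Ritov, *Estimating integrated squared density derivatives: sharp best order of convergence estimates.* — Sankhyā A **50** (1988), 381–393.
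5. W. Chang, A. K. Kuchibhotla, *Sharp debiasing for smooth functional estimation in Banach spaces.* — arXiv:2604.01470 (2026).
6. A. Cohen, I. Daubechies, P. Vial, *Wavelets on the interval and fast wavelet transforms.* — Appl. Comput. Harmon. Anal. **1** (1993), 54–81.
7. D. Donoho, I. Johnstone, *Minimax estimation via wavelet shrinkage.* — Ann. Statist. **26** (1998), 879–921.
8. I. Ibragimov, A. Nemirovski, R. Khasminskii, *Some problems of nonparametric estimation in Gaussian white noise.* — Theory Probab. Appl. **31** (1986), 391–406.
9. G. Kerkyacharian, D. Picard, *Estimating nonquadratic functionals of a density using Haar wavelets.* — Ann. Statist. **24** (1996), 485–507.
10. R. Khasminskii, *Estimation of nonlinear functionals revisited.* — Zap. Nauchn. Semin. POMI **363** (2009).
11. V. Koltchinskii, M. Li, *Functional estimation in high-dimensional and infinite-dimensional models.* — arXiv:2310.16129.
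12. V. Koltchinskii, M. Zhilova, *Efficient estimation of smooth functionals in Gaussian shift models.* — arXiv:1810.02767.
13. A. Nemirovski, *Necessary conditions for efficient estimation of functionals of a nonparametric signal observed in white noise.* — Theory Probab. Appl. **35** (1990), 94–103.
14. J. Robins, L. Li, E. Tchetgen, A. van der Vaart, *Higher order influence functions and minimax estimation of nonlinear functionals.* — arXiv:0805.3040 (2008).
15. F. Zhou, P. Li, C.-H. Zhang, *High-order statistical functional expansion and its application to some nonsmooth problems.* — arXiv preprint (2021).
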